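\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\mom}{\operatorname{mom}}
\newcommand{\lme}{\operatorname{lme}}
\newcommand{\Ideal}{\operatorname{Ideal}}
\newcommand{\QM}{\operatorname{QM}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Tight Factorizations in Log-Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The moment relaxation of a weighted sum of logarithms of polynomials depends on how the sum is written. Merging or splitting factors preserves the objective but changes the bound. For compact feasible sets, we determine when some factorization has a tight convex relaxation. Whenever one does, so does an explicit rounding of the weights with at most one extra term. This happens for almost all weights. With Lagrange multiplier expressions, it happens for every problem whose weights and coefficients are algebraic numbers, and the semidefinite hierarchy has finite convergence under the Archimedean condition. The proof uses Baker's theorem, and the statement fails for transcendental data. We also find the optimal exponent of convergence in the degree of the factors. For maximum likelihood estimation, we show that products of two factors give a tight relaxation of fixed order for all data near a regular point of the model.
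\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\left\{\begin{array}{rl}
f_{\max}\coloneqq\max\limits_{x\in\re^n} & f(x)=\sum\limits_{i=1}^m a_i\log p_i(x)\\
\st & c_j(x)=0\ (j\in\mc{E}),\\
 & c_j(x)\ge0\ (j\in\mc{I}),
\end{array}\right.
\end{equation}
with real weights $a_i>0$ and real polynomials $p_i,c_j$. We always assume that the feasible set $K$ is compact, that every $p_i$ is nonnegative on $K$, and that
\[
K_+\coloneqq\{x\in K: p_1(x)>0,\ldots,p_m(x)>0\}
\]
is nonempty. Then maximizers exist and lie in $K_+$.

Choi, Nie, Tang and Zhong \cite{CNTZ} relax \eqref{eq:problem} by maximizing $\sum_i a_i\log\int p_i\,d\mu$ over probability measures $\mu$ on $K$. They approximate this convex problem by a semidefinite hierarchy and strengthen it with Lagrange multiplier expressions (LMEs). The passage to measures can already create a gap, which no relaxation order removes. They prove tightness for SOS-concave problems and under some further sufficient conditions.

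In \cite[Example~6.3]{CNTZ}, one objective is entered in two ways. If the factor $8-(x_5-x_2)^2$ is kept whole, the relaxation returns the true maximum $99.7252$. If it is split into two linear factors, the relaxation returns $101.6842$. This suggests the following question.
\begin{quote}
\emph{Can the relaxation gap always be removed by writing the same objective differently?}
\end{quote}
To be precise, a \emph{factorization} of $f$ is a finite list $F=(b_j,q_j)_{j=1}^r$ of positive scalars $b_j$ and polynomials $q_j$, nonnegative on $K$, such that
\begin{equation}\label{eq:fact}
|q_1|^{b_1}\cdots|q_r|^{b_r}=|p_1|^{a_1}\cdots|p_m|^{a_m}\quad\mbox{on }\re^n.
\end{equation}
Its \emph{degree} is $\max_j\deg(q_j)$. Each factorization writes $f$ as $\sum_jb_j\log q_j$ and has its own relaxation. For integer weights, the single factor $p_1^{a_1}\cdots p_m^{a_m}$ has no gap, but in likelihood problems its degree grows with the sample size. When the weights have irrational ratios, a single factor is in general not available.

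The closest earlier work on grouping factors is by Yuan and Parrilo \cite{YP}. For an unweighted product of nonnegative forms on the sphere, they use products of several factors to interpolate between the basic relaxation and the Moment-SOS relaxation of the full product, and they bound approximation ratios. Dressler and Murray \cite{DM} give asymptotically convergent hierarchies for signomials with real exponents. For polynomial objectives, Nie proved finite convergence of Lasserre's hierarchy \cite{Las} under classical optimality conditions \cite{Nie14}, and with LMEs \cite{Nie19}. We know of no earlier general finite convergence theorem for the relaxations of \eqref{eq:problem} with nonconcave $p_i$ and irrational weights.

\subsection*{Contributions}
Let $s$ be the dimension of the $\Q$-span of $a_1,\ldots,a_m$. We introduce \emph{rounded factorizations}. They depend only on the weights and a scale $t$, and they can be chosen with at most $s+1$ factors. Our results are as follows.
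\begin{itemize}
\item Some factorization has a tight convex relaxation if and only if $f$ satisfies a quadratic growth condition in $s$ logarithmic coordinates. In that case the rounded factorization is tight for all large $t$ (Theorem~\ref{thm:criterion}). For random weights, rounding at scale $t$ fails with probability $O(1/t)$ (Theorem~\ref{thm:random}).

\item With LMEs, the only obstruction is a pair of maximizers that differ in these coordinates (Theorem~\ref{thm:lme}). No such pair exists if the weights and coefficients are algebraic numbers. Under the Archimedean condition, the LME hierarchy of a rounded factorization therefore has finite convergence for \emph{all algebraic data} (Theorem~\ref{thm:algebraic}). The maximizers may be degenerate and infinite in number. Neither the LMEs nor the algebraicity can be dropped (Examples~\ref{ex:degenerate} and~\ref{ex:tie}).

\item For algebraic weights with $s\ge2$, and for almost all weights, the best factorization of degree at most $N$ has gap at most $N^{-(s+1)/(s-1)+o(1)}$. The exponent is optimal for each such weight vector (Theorem~\ref{thm:rate}).

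\item In maximum likelihood estimation, an explicit factorization into the products $p_ip_j$ is tight for all data near a regular point of the model. The relaxation order is explicit and does not depend on the sample size (Theorem~\ref{thm:mle}).
\end{itemize}

Section~\ref{sec:pre} collects background. Section~\ref{sec:round} constructs the rounded factorizations and proves the convergence rates. Section~\ref{sec:tight} characterizes tightness, and Section~\ref{sec:lme} treats LMEs. Examples and the application to likelihoods are in Section~\ref{sec:app}. Section~\ref{sec:con} lists some remaining questions.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. For $\alpha\in\Z^m$, let $p^\alpha=p_1^{\alpha_1}\cdots p_m^{\alpha_m}$. Logarithms and exponentials of vectors are taken entrywise. In an objective, the logarithm of a nonpositive number is $-\infty$. For $w\in\re^m$, the projection of $w$ onto the hyperplane orthogonal to $a$ is $w^\perp$.

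We fix a maximizer $x^*$ of \eqref{eq:problem}. For $x\in K_+$, put
\[
v(x)\coloneqq\log p(x)-\log p(x^*),\qquad
\Delta(x)\coloneqq f_{\max}-f(x)=-a^Tv(x)\ge0.
\]
Each $v_i$ is bounded above, and $a_iv_i=-\Delta-\sum_{l\ne i}a_lv_l$. Hence there is a constant $C_0$ with
\begin{equation}\label{eq:C0}
\|v(x)\|\le C_0(1+\Delta(x))\quad(x\in K_+).
\end{equation}

\subsection{Moment relaxations}
Let $\Phi,\Psi$ be finite sets of polynomials, and let $Z(\Phi)$ be the real zero set of $\Phi$. Let $\Ideal[\Phi]$ be the ideal generated by $\Phi$ and $\QM[\Psi]$ the quadratic module generated by $\Psi$. Their sum is \emph{Archimedean} if it contains $R^2-\|x\|^2$ for some $R$. By Putinar's theorem \cite{Put}, it then contains every polynomial that is positive on $\{x\in Z(\Phi):\psi(x)\ge0\ (\psi\in\Psi)\}$.

For a vector $y=(y_\beta)$ indexed by the monomials of degree at most $2k$, write $\langle\sum g_\beta x^\beta,y\rangle=\sum g_\beta y_\beta$. With the usual moment and localizing matrices (see \cite[Section~2]{CNTZ}), let
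\[
Y_k(\Phi,\Psi)\coloneqq\left\{y\ \left|\ \begin{array}{l} y_0=1,\ M_k[y]\succeq0,\\ L^{(k)}_\varphi[y]=0\ (\varphi\in\Phi),\ L^{(k)}_\psi[y]\succeq0\ (\psi\in\Psi)\end{array}\right.\right\}.
\]
If $g\in\Ideal[\Phi]+\QM[\Psi]$, then $\langle g,y\rangle\ge0$ on $Y_k(\Phi,\Psi)$ for all large $k$. Every $y\in Y_k(\Phi,\Psi)$ also satisfies
\begin{equation}\label{eq:CS}
\langle q,y\rangle^2\le\langle q^2,y\rangle\quad(\deg(q)\le k).
\end{equation}

For a factorization $F$ and a compact set $S$ with $x^*\in S\subseteq K$, define
\[
f_S(F)\coloneqq\max\Big\{\sum_jb_j\log\int q_j\,d\mu:\ \mu\mbox{ is a probability measure on }S\Big\}.
\]
We call $F$ \emph{tight on $S$} if $f_S(F)=f_{\max}$. The convex relaxation of \cite{CNTZ} and its $k$-th order moment relaxation, applied to $F$, have the values
\[
f_{\mom}(F)\coloneqq f_K(F),\qquad
f_{\mom,k}(F)\coloneqq\sup_{y\in Y_k(c_{\mc E},c_{\mc I})}\sum_jb_j\log\langle q_j,y\rangle .
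\]
They satisfy $f_{\max}\le f_{\mom}(F)\le f_{\mom,k}(F)$.

\subsection{The rational hull of the weights}
A subspace of $\re^m$ is \emph{rational} if it is spanned by rational vectors. Let $\mc L$ be the smallest rational subspace that contains $a$, and let $\Lambda=\mc L\cap\Z^m$. An integer vector is orthogonal to $a$ if and only if it is orthogonal to $\mc L$. In particular, $\dim\mc L=s$.

A \emph{frame} is an integer matrix $W$ whose columns $w_l$ are linearly independent and span a space containing $a$. The identity matrix $I$ is a frame. A frame is \emph{minimal} if its columns span $\mc L$. For a minimal frame, write $a=W\theta$. The $\theta_l$ are rational combinations of the $a_i$. They are linearly independent over $\Q$, since otherwise $a$ would lie in a smaller rational subspace.

We need two results from number theory.

\begin{theorem}[Baker {\cite[Theorem~2.1]{Baker}}]\label{thm:baker}
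If the logarithms of finitely many positive algebraic numbers are linearly independent over $\Q$, then they are linearly independent over the algebraic numbers.
\end{theorem}

\begin{theorem}[Schmidt \cite{Schmidt}]\label{thm:schmidt}
Let $1,\xi_1,\ldots,\xi_h$ be real algebraic numbers that are linearly independent over $\Q$, and let $\epsilon>0$. Then only finitely many positive integers $N$ satisfy $\max_l\operatorname{dist}(N\xi_l,\Z)<N^{-1/h-\epsilon}$.
\end{theorem}

\section{A hierarchy of factorizations}\label{sec:round}

This section gives a test for tightness, constructs the rounded factorizations, and determines how fast the gap can decay.

\subsection{A test for tightness}
To a factorization $F$ we attach the polynomial
\[
g_F(x)\coloneqq\sum_jb_j\Big(1-\frac{q_j(x)}{q_j(x^*)}\Big).
\]
It is well defined, because \eqref{eq:fact} makes every $q_j$ positive on $K_+$. Part (ii) below is the gradient criterion known from mixture likelihoods \cite{Lindsay}.

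\begin{lemma}\label{lem:test}
{\rm (i)} If $y_0=1$, then $\sum_jb_j\log\langle q_j,y\rangle\le f_{\max}-\langle g_F,y\rangle$.

{\rm (ii)} $F$ is tight on $S$ if and only if $g_F\ge0$ on $S$.
\end{lemma}
\begin{proof}
For (i), apply $\log z\le z-1$ to $z=\langle q_j,y\rangle/q_j(x^*)$ and sum with the weights $b_j$. This also shows that $g_F\ge0$ on $S$ implies tightness. Conversely, let $x\in S$, and move mass $\epsilon$ from $x^*$ to $x$. The derivative of the relaxed objective at $\epsilon=0$ is $-g_F(x)$. If $F$ is tight on $S$, this derivative is nonpositive.
\end{proof}

The same proof works with $q_j(x^*)$ replaced by $\int q_j\,d\mu^*$, where $\mu^*$ is an optimal measure on $K$. It yields a polynomial $g\ge0$ on $K$ for which (i) holds with $f_{\mom}(F)$ in place of $f_{\max}$. In the Archimedean case, Putinar's theorem for $g+\epsilon$ then gives $f_{\mom,k}(F)\to f_{\mom}(F)$.

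The next lemma shows that every factorization determines the projection of $v$ onto $\mc L$.

\begin{lemma}\label{lem:ufd}
Let $F$ be a factorization. List the distinct irreducible factors $r_l$ of all the $p_i$ and $q_j$, up to scalars. Let $P_{li}$ and $Q_{lj}$ be the multiplicities of $r_l$ in $p_i$ and $q_j$. Then $Pa=Qb$, and every $r_l$ divides some $p_i$. Moreover, for every $w\in\mc L$ there are scalars $\gamma_j$ with
\[
w^Tv(x)=\sum_j\gamma_j\log\frac{q_j(x)}{q_j(x^*)}\quad(x\in K_+).
\]
\end{lemma}
\begin{proof}
Let $\xi=Pa-Qb$. By \eqref{eq:fact}, the function $\sum_l\xi_l\log|r_l|$ is constant away from the zeros of the $r_l$. Differentiating and clearing denominators gives
\[
\sum_l\xi_l\nabla r_l\prod_{l'\ne l}r_{l'}=0.
\]
So $r_l$ divides every entry of $\xi_l\nabla r_l$, and comparing degrees gives $\xi_l=0$. Thus $Pa=Qb$. Since $a$ and $b$ are positive, every $r_l$ divides some $p_i$, and hence has no zero in $K_+$.

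The subspace $\{w:Pw\in\operatorname{range}Q\}$ is rational and contains $a$, so it contains $\mc L$. Given $w\in\mc L$, choose $\gamma$ with $Pw=Q\gamma$. Both sides of the claimed identity then equal $\sum_l(Pw)_l\log|r_l(x)/r_l(x^*)|$.
\end{proof}

\subsection{Rounded factorizations}
Let $W$ be a frame, write $a=W\theta$, and put
\[
\rho(W)\coloneqq\sum_l\|w_l\|,\qquad \delta(W)\coloneqq\sum_l\|w_l^\perp\|.
\]
For $t>0$ and $U$ uniform on $[0,1)$, consider the random integer vector
\begin{equation}\label{eq:alpha}
\alpha\coloneqq\sum_l\lfloor t\theta_l+U\rfloor\,w_l .
\end{equation}
This is the usual rounding with a common threshold. It satisfies $\E\alpha=ta$ and $\|\alpha-ta\|\le\rho(W)$. For large $t$, all values of $\alpha$ have positive entries. Whenever they do, the identity
\[
f=\frac1t\,\E\log p^\alpha=\sum_\beta\frac{\Pr(\alpha=\beta)}{t}\,\log p^\beta
\]
defines the \emph{rounded factorization} $F_t(W)$. Each floor in \eqref{eq:alpha} jumps at most once as $U$ increases. So $F_t(W)$ has at most $m+1$ factors, and at most $s+1$ if $W$ is minimal. For instance, $a=(1,\sqrt2)$, $W=I$ and $t=5$ give
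\[
\log p_1+\sqrt2\log p_2=\frac{8-5\sqrt2}{5}\log(p_1^5p_2^7)+\frac{5\sqrt2-7}{5}\log(p_1^5p_2^8).
\]

The mean of $\alpha$ grows with $t$, while its fluctuation stays bounded. We exploit this as follows. If a random variable $\xi$ has mean zero and lies in an interval of length $\eta$, then
\begin{equation}\label{eq:hoeffding}
\log\E\exp(\xi)\le\chi(\eta)\coloneqq\min\{\eta,\ \eta^2/8\}.
\end{equation}
The first bound holds because $\xi\le\eta$, and the second is Hoeffding's lemma \cite{Hoe}. For $F=F_t(W)$ and $x\in K_+$, we have $tg_F(x)=1-\E\exp(\alpha^Tv(x))$. Applying \eqref{eq:hoeffding} to $\xi=(\alpha-ta)^Tv(x)$ gives
\begin{equation}\label{eq:key}
t\,g_F(x)\ \ge\ 1-\exp\Big(-t\Delta(x)+\chi\big(\|W^Tv(x)\|_1\big)\Big)\quad(x\in K_+).
\end{equation}
On $K\setminus K_+$, every $p^\alpha$ vanishes, so $tg_F=1$ there.

\subsection{The optimal rate of convergence}
Only the part of the rounding error orthogonal to $a$ matters for the gap.

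\begin{prop}\label{prop:gap}
If $t\ge2\rho(W)/\min_ia_i$ and $t\ge4C_0\delta(W)$, then
\[
f_{\mom}(F_t(W))-f_{\max}\le\frac{C_0^2\,\delta(W)^2}{2t}.
\]
\end{prop}
\begin{proof}
Write $\delta=\delta(W)$. The first assumption makes $\alpha$ positive. It also gives $\alpha=t'a+\alpha^\perp$ with a random scalar $t'\ge t/2$. For $x\in K_+$, the variable $(\alpha^\perp)^Tv$ has mean zero and lies in an interval of length $\delta\|v\|$. Hence
\[
\log\E\exp(\alpha^Tv)\le-t\Delta/2+\chi(\delta\|v\|).
\]
We now use \eqref{eq:C0}. If $\Delta\le1$, the right side is at most $C_0^2\delta^2/2$. If $\Delta\ge1$, it is at most $(2C_0\delta-t/2)\Delta\le0$. So $\E[p^\alpha(x)/p^\alpha(x^*)]\le\exp(C_0^2\delta^2/2)$ on all of $K$. For a probability measure $\mu$ on $K$, Jensen's inequality gives
\[
\frac1t\,\E\log\int\frac{p^\alpha}{p^\alpha(x^*)}\,d\mu
\le\frac1t\log\int\E\frac{p^\alpha}{p^\alpha(x^*)}\,d\mu\le\frac{C_0^2\delta^2}{2t}.
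\]
The left side is the relaxed objective minus $f_{\max}$.
\end{proof}

Let $\Gamma_N$ be the infimum of $f_{\mom}(F)-f_{\max}$ over all factorizations of degree at most $N$. A fixed frame gives $\Gamma_N=O(1/N)$ for every problem. If $s=1$, a single factor gives $\Gamma_N=0$ for large $N$. For $s\ge2$, we can improve the rate by choosing frames that are nearly parallel to $a$.

We call $a$ \emph{Diophantine} if $s\ge2$ and, for every $\epsilon>0$, there is $c>0$ with
\begin{equation}\label{eq:dioph}
\|\beta^\perp\|\ge c\,\|\beta\|^{-\frac1{s-1}-\epsilon}\quad(0\ne\beta\in\Lambda).
\end{equation}
To interpret this, let $W$ be a basis of the lattice $\Lambda$, and write $a=W\theta$ and $\beta=W\nu$. Then $\|\beta^\perp\|$ is comparable to $\max_{l\ge2}|\nu_l-\nu_1\theta_l/\theta_1|$, since both are seminorms on $\mc L$ with kernel $\re a$. By Theorem~\ref{thm:schmidt}, every algebraic $a$ with $s\ge2$ is Diophantine. If $m\ge2$, the Borel--Cantelli lemma shows that almost every $a$ is Diophantine, with $s=m$.

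\begin{theorem}\label{thm:rate}
Let $a$ be Diophantine.
\begin{enumerate}
\item[(i)] For all $p$ and $K$, and every $\epsilon>0$, we have $\Gamma_N=O\big(N^{-\frac{s+1}{s-1}+\epsilon}\big)$.
\item[(ii)] There are linear $p_i$ and a finite set $K$ such that $\Gamma_N=\Omega\big(N^{-\frac{s+1}{s-1}-\epsilon}\big)$ for every $\epsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\omega=1/(s-1)$, so that $1+2\omega=(s+1)/(s-1)$.

(i) For $T\ge1$, consider the convex body
\[
B_T=\{z\in\mc L:\ \|z-z^\perp\|\le T,\ \|z^\perp\|\le T^{-\omega}\}.
\]
Its volume does not depend on $T$. By Minkowski's second theorem \cite[Chapter~VIII]{Cassels}, its successive minima $\lambda_1\le\cdots\le\lambda_s$ with respect to $\Lambda$ have a bounded product. Applying \eqref{eq:dioph} to a nonzero lattice point of $\lambda_1B_T$ gives
\[
\lambda_1T^{-\omega}\ge c\,(2\lambda_1T)^{-\omega-\epsilon}.
\]
Hence $\lambda_1=\Omega(T^{-\epsilon})$, and so $\lambda_s=O(T^{s\epsilon})$. There is therefore a minimal frame $W$ with
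\[
\rho(W)=O(T^{1+s\epsilon}),\qquad\delta(W)=O(T^{-\omega+s\epsilon}).
\]
Take $t=CT^{1+s\epsilon}$ with a large constant $C$. Proposition~\ref{prop:gap} applies. The factorization $F_t(W)$ has degree $O(T^{1+s\epsilon})$ and gap $O(T^{-1-2\omega+s\epsilon})$. Since $\epsilon$ is arbitrary, (i) follows.

(ii) Let $n=m$ and $p_i=x_i$. Take an orthonormal basis $o_1,\ldots,o_{m-1}$ of the hyperplane orthogonal to $a$, and let $K$ consist of the points $\exp(\pm o_l)$. Then $f=0$ on $K$. By Lemma~\ref{lem:ufd}, the factors of any factorization are positive multiples of monomials $x^{\beta_j}$, with $\sum_jb_j\beta_j=a$. The constant multiples cancel by \eqref{eq:fact}. So we may assume that $q_j=x^{\beta_j}$ and $\beta_j\ne0$. If the degree is at most $N$, then $\sum_jb_j\ge\|a\|_1/N$. The uniform measure on $K$ gives
\[
f_{\mom}(F)\ge\sum_jb_j\log\Big(\frac1{m-1}\sum_{l}\cosh(o_l^T\beta_j)\Big)
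\ge\sum_jb_j\log\Big(1+\frac{\|\beta_j^\perp\|^2}{2(m-1)}\Big).
\]
Integer vectors outside the rational subspace $\mc L$ have distance from $\mc L$ bounded away from zero. So \eqref{eq:dioph} holds for all nonzero $\beta\in\Z^m$, with a smaller $c$. The last sum is thus $\Omega(N^{-1-2\omega-2\epsilon})$.
\end{proof}

For example, the optimal exponent for the weights $(1,\sqrt2)$ is $3$, and for $(1,\sqrt2,\sqrt3)$ it is $2$.

\section{Tightness analysis of factorizations}\label{sec:tight}

We now decide when the gap of some factorization is exactly zero, and show that this is the typical case.

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:criterion}
Let $S$ be compact with $x^*\in S\subseteq K$, and let $W$ be a minimal frame. The following are equivalent.
\begin{enumerate}
\item[(i)] Some factorization of $f$ is tight on $S$.
\item[(ii)] There is $c>0$ such that
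\begin{equation}\label{eq:growth}
\Delta(x)\ge c\,\min\{1,\ \|W^Tv(x)\|^2\}\quad(x\in S\cap K_+).
\end{equation}
\item[(iii)] The rounded factorization $F_t(W)$ is tight on $S$ for all large $t$.
\end{enumerate}
The implication from {\rm (ii)} to {\rm (iii)} holds for every frame.
\end{theorem}
\begin{proof}
Assume (i), and let $F$ be tight on $S$. For $x\in S\cap K_+$, put $z_j=\log(q_j(x)/q_j(x^*))$. Then $\sum_jb_jz_j=-\Delta(x)$. By Lemma~\ref{lem:test}, $\sum_jb_j(\exp(z_j)-1)\le0$. Since $\exp(\zeta)-1-\zeta\ge\frac13\min\{1,\zeta^2\}$ for real $\zeta$, we get
\[
\Delta(x)\ge\sum_jb_j\big(\exp(z_j)-1-z_j\big)\ge\frac{\min_jb_j}{3}\,\min\{1,\|z\|^2\}.
\]
By Lemma~\ref{lem:ufd}, $W^Tv(x)=Az$ for a matrix $A$ that does not depend on $x$. This proves (ii).

Assume (ii), with any frame $W$, and put $u=W^Tv(x)$. If $\|u\|\le1$, then $\|u\|_1^2\le m\Delta/c$. If $\|u\|>1$, then $\Delta\ge c$, and \eqref{eq:C0} bounds $\|u\|_1$ by a constant multiple of $\Delta$. So there is $t_0$ with $\chi(\|u\|_1)\le t_0\Delta$ on $S\cap K_+$. For $F=F_t(W)$, the bound \eqref{eq:key} becomes
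\begin{equation}\label{eq:strict}
t\,g_F(x)\ge1-\exp\big(-(t-t_0)\Delta(x)\big)\quad(x\in S\cap K_+).
\end{equation}
On $S\setminus K_+$ we have $tg_F=1$. Thus $g_F\ge0$ on $S$ for large $t$, and (iii) follows from Lemma~\ref{lem:test}. Finally, (iii) implies (i).
\end{proof}

Condition (i) allows any number of factors, and it allows splitting the $p_i$. The theorem shows that $s+1$ monomials in the given $p_i$ achieve tightness whenever anything does.

\subsection{Typical weights}
We next fix $p$ and $K$ and vary $a$. Let $H$ be the supremum of $\|\log p(x)-\log p(x')\|_\infty$, where $x$ and $x'$ are maximizers for two weight vectors in $[1/2,5/2]^m$. It is finite, because $p$ is bounded above on $K$ and the optimal value is bounded below on this cube. If $p>0$ on $K$, then $H\le\max_i\log(\max_Kp_i/\min_Kp_i)$.

\begin{theorem}\label{thm:random}
Let $a$ be uniform on $[1,2]^m$, and let $t_0\ge4m$. With probability at least $1-m^3H/t_0$, we have $f_{\mom}(F_t(I))=f_{\max}$ for all $t\ge t_0$.
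\end{theorem}
\begin{proof}
Let $h(a)=\max_{x\in K_+}a^T\log p(x)$. This function is convex on the open orthant, and $\log p(x)$ is a subgradient at $a$ whenever $x$ is a maximizer for $a$. Put $T=2t_0/m^2$. Call $a$ \emph{good} if
\begin{equation}\label{eq:good}
h(a+\epsilon e_i)+h(a-\epsilon e_i)-2h(a)\le T\epsilon^2\quad(0\le\epsilon\le1/2,\ 1\le i\le m).
\end{equation}

Fix all coordinates except $a_i$. The second derivative of $h$ in $a_i$ is a measure $\nu$ on $(1/2,5/2)$ of mass at most $H$. The left side of \eqref{eq:good} equals $\int_0^\epsilon\nu((a_i-\zeta,a_i+\zeta))\,d\zeta$. If it exceeds $T\epsilon^2$, then $a_i$ lies in an open interval $J$ with $\nu(J)>T|J|$. By the Hardy--Littlewood maximal inequality on the line, such $a_i$ form a set of length at most $2H/T$. Summing over $i$, we see that $a$ is good with probability at least $1-2mH/T=1-m^3H/t_0$.

Let $a$ be good and $x\in K_+$. In \eqref{eq:good}, bound one of the first two terms from below by using $x$, and the other by using $x^*$. This gives $\Delta\ge\epsilon V-T\epsilon^2$, where $V=\|v(x)\|_\infty$. With $\epsilon=\min\{1/2,V/(2T)\}$, we obtain
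\[
t_0\Delta\ge t_0\min\Big\{\frac V4,\ \frac{V^2}{4T}\Big\}\ge\min\Big\{mV,\ \frac{m^2V^2}8\Big\}\ge\chi(\|v\|_1).
\]
For $t\ge t_0$, all $\lfloor ta_i\rfloor$ are positive. The claim follows from \eqref{eq:key} and Lemma~\ref{lem:test}.
\end{proof}

The same argument applies, with other constants, to any compact cube in the open orthant. So for all $p$ and $K$, a tight factorization exists for almost every $a$.

Under the classical optimality conditions, tightness passes to the semidefinite hierarchy. These conditions are linear independence of the active constraint gradients, strict complementarity, and second order sufficiency. We use the theorem of Nie \cite[Theorem~1.1]{Nie14}: under the Archimedean condition, Lasserre's hierarchy for a polynomial has finite convergence if these three conditions hold at every global minimizer.

\begin{cor}\label{cor:sosc}
Assume that $\Ideal[c_{\mc E}]+\QM[c_{\mc I}]$ is Archimedean, that $x^*$ is the only maximizer, and that the three conditions hold at $x^*$. Then for each large $t$, we have $f_{\mom,k}(F_t(I))=f_{\max}$ for all large $k$.
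\end{cor}
\begin{proof}
The conditions give $\Delta(x)\ge c\|x-x^*\|^2$ for feasible $x$ near $x^*$. Elsewhere on $K_+$, the function $\Delta$ is bounded away from zero. So \eqref{eq:growth} holds with $W=I$ and $S=K$. By \eqref{eq:strict}, for large $t$ the polynomial $g=g_{F_t(I)}$ has minimum $0$ on $K$, attained only at $x^*$. Let $J$ be the Jacobian of $v$ at $x^*$. At this point,
\[
\nabla g=-\nabla f,\qquad
\nabla^2g=-\nabla^2f-t\,\nabla f\nabla f^T-t^{-1}J^T\operatorname{Cov}(\alpha)J .
\]
Thus minimizing $g$ and maximizing $f$ have the same multipliers. The middle term vanishes on the tangent space of the active constraints, and the last term is $O(1/t)$. Hence the three conditions hold for $g$ when $t$ is large. Nie's theorem gives $\langle g,y\rangle\ge0$ on $Y_k(c_{\mc E},c_{\mc I})$ for large $k$, and Lemma~\ref{lem:test}(i) completes the proof.
\end{proof}

\section{Tight relaxations with LMEs}\label{sec:lme}

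The condition \eqref{eq:growth} can fail at a degenerate maximizer, or because two maximizers have different values of $W^Tv$. In this section, we show that LMEs remove the first obstruction, and that the second does not occur for algebraic data.

Note that $p^{\mathbf 1}\nabla f$ is a polynomial vector. We say that \eqref{eq:problem} \emph{has LMEs} if there are polynomials $\sigma$ and $\tau_j$, with $\sigma>0$ on $K$, such that every maximizer satisfies
\begin{equation}\label{eq:kkt}
\sigma p^{\mathbf 1}\nabla f+\sum_{j\in\mc E\cup\mc I}\tau_j\nabla c_j=0,\qquad
\tau_jc_j=0,\quad\tau_j\ge0\quad(j\in\mc I).
\end{equation}
This is the system of \cite[Section~5]{CNTZ} with denominators cleared. For boxes, simplices and balls one can take $\sigma=1$. More generally, LMEs exist whenever the active constraint gradients are linearly independent at every point of $K$; see \cite[Proposition~3.6]{NT}. Indeed, let $G$ be the matrix with columns $\nabla c_j$, and let $A=G^TG+\operatorname{Diag}(c_j^2)$. Then $\sigma=\det A$ and $\tau=-\operatorname{adj}(A)G^Tp^{\mathbf 1}\nabla f$ satisfy the definition.

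Let $\Phi$ consist of $c_{\mc E}$ and the left sides of the equations in \eqref{eq:kkt}. Let $\Psi$ consist of $c_j$ and $\tau_j$ for $j\in\mc I$. Together they define a compact set $K_1\subseteq K$ that contains all maximizers. The LME relaxations of a factorization $F$ have the values
\[
f_{\lme}(F)\coloneqq f_{K_1}(F),\qquad
f_{\lme,k}(F)\coloneqq\sup_{y\in Y_k(\Phi,\Psi)}\sum_jb_j\log\langle q_j,y\rangle .
\]

For $\mc E\subseteq J\subseteq\mc E\cup\mc I$, let
\[
\mc C_J\coloneqq\left\{x\in\re^n\ \left|\ \begin{array}{l}p^{\mathbf 1}(x)\ne0,\quad c_j(x)=0\ (j\in J),\\ \sum_ia_i\nabla p_i(x)/p_i(x)\in\operatorname{span}\{\nabla c_j(x):j\in J\}\end{array}\right.\right\}.
\]
Let $\mc C$ be the union of these semialgebraic sets. Then
\begin{equation}\label{eq:cover}
Z(\Phi)\subseteq\mc C\cup Z(p^{\mathbf 1})\cup Z(\sigma).
\end{equation}
The set $\mc C$ can have positive dimension, and the $p_i$ can vary along it. However, the monomials that appear in a rounding with a minimal frame cannot. The residue argument below is classical in differential algebra; see \cite{Ax,Ros}.

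\begin{lemma}\label{lem:finite}
For every $\beta\in\Lambda$, the function $p^\beta$ takes finitely many values on $\mc C$.
\end{lemma}
\begin{proof}
Each $\mc C_J$ has finitely many connected components. Two points in a component are joined within it by a continuous semialgebraic path, which is analytic except at finitely many parameters \cite{BCR}. So it suffices to show that $p^\beta$ is constant along an analytic semialgebraic arc $x(\zeta)$ in $\mc C_J$.

The tangent $x'(\zeta)$ is orthogonal to $\nabla c_j$ for $j\in J$. Hence the nonvanishing algebraic functions $\phi_i(\zeta)=p_i(x(\zeta))$ satisfy $\sum_ia_i\phi_i'/\phi_i=0$. The field $\mathbb C(\zeta,\phi_1,\ldots,\phi_m)$ is a finite extension of $\mathbb C(\zeta)$. It is therefore the function field of a compact Riemann surface $X$, on which
\[
\sum_ia_i\frac{d\phi_i}{\phi_i}=0.
\]
Taking the residue at a point $P\in X$ gives $\sum_ia_i\operatorname{ord}_P\phi_i=0$. The integer vector $(\operatorname{ord}_P\phi_i)_i$ is orthogonal to $a$, hence to $\mc L$, and in particular to $\beta$. So $\phi^\beta$ has no zeros or poles on $X$, and it is constant.
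\end{proof}

The next lemma adapts the finite convergence arguments of \cite{NDS,Nie13}.

\begin{lemma}\label{lem:sos}
Assume that $\Ideal[\Phi]+\QM[\Psi]$ is Archimedean. Let $g$ be a polynomial that is nonnegative on $K_1$ and takes finitely many values on $V=Z(\Phi)\setminus Z(\sigma)$. Then $\langle g,y\rangle\ge0$ on $Y_k(\Phi,\Psi)$ for all large $k$.
\end{lemma}
\begin{proof}
Write $M=\Ideal[\Phi]+\QM[\Psi]$. Choose a univariate polynomial $h$ that has $h(0)=1$ and vanishes at the nonzero values of $g$ on $V$. Then $g+h(g)^2>0$ on $K_1$. By Putinar's theorem,
\[
g_1\coloneqq(1-h(g))^2\big(g+h(g)^2\big)\in M.
\]
The difference $q=g-g_1$ vanishes on $V$, so $\sigma q$ vanishes on $Z(\Phi)$. By the real Nullstellensatz \cite{BCR}, $-(\sigma q)^{2l}\in M$ for some $l\ge1$. After multiplying by a square, we may assume that $l$ is a power of two. Putinar's theorem also gives $\epsilon>0$ with $\sigma^2-\epsilon\in M$.

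For large $k$, every $y\in Y_k(\Phi,\Psi)$ therefore satisfies
\[
\langle g_1,y\rangle\ge0,\qquad\langle(\sigma q)^{2l},y\rangle=0,\qquad
\epsilon\langle q^2,y\rangle\le\langle(\sigma q)^2,y\rangle .
\]
Repeated use of \eqref{eq:CS} gives $\langle(\sigma q)^2,y\rangle=0$. Then $\langle q^2,y\rangle=0$, and so $\langle q,y\rangle=0$. Hence $\langle g,y\rangle=\langle g_1,y\rangle\ge0$.
\end{proof}

\begin{theorem}\label{thm:lme}
Assume that \eqref{eq:problem} has LMEs and that $\Ideal[c_{\mc E}]+\QM[c_{\mc I}]$ is Archimedean. Let $W$ be a minimal frame. The following are equivalent.
\begin{enumerate}
\item[(i)] $f_{\lme}(F)=f_{\max}$ for some factorization $F$.
\item[(ii)] $W^Tv(x)=0$ for every maximizer $x$.
\item[(iii)] For each large $t$, we have $f_{\lme,k}(F_t(W))=f_{\max}$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\Delta=0$ at maximizers, Theorem~\ref{thm:criterion} with $S=K_1$ shows that (i) implies (ii). Since $f_{\max}\le f_{\lme}(F)\le f_{\lme,k}(F)$, (iii) implies (i).

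Assume (ii). By \eqref{eq:cover}, $K_1\cap K_+\subseteq\mc C$. By Lemma~\ref{lem:finite}, the vector $u=W^Tv$ takes finitely many values on this set. With $a=W\theta$ we have $\Delta=-\theta^Tu$, and (ii) says that $\Delta>0$ whenever $u\ne0$. So \eqref{eq:growth} holds for $S=K_1$. By Theorem~\ref{thm:criterion} and Lemma~\ref{lem:test}(ii), the polynomial $g=g_{F_t(W)}$ is nonnegative on $K_1$ for large $t$.

This $g$ is a linear combination of $1$ and of monomials $p^\beta$, where $\beta\in\Lambda$ has positive entries. Thus $g$ is constant on $Z(p^{\mathbf 1})$ and takes finitely many values on $\mc C$. By \eqref{eq:cover}, Lemma~\ref{lem:sos} applies. Lemma~\ref{lem:test}(i) now gives (iii).
\end{proof}

In particular, (iii) holds for arbitrary real data if the maximizer is unique. For algebraic data, no assumption on the maximizers is needed. This is our main result.

\begin{theorem}\label{thm:algebraic}
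Assume that \eqref{eq:problem} has LMEs and that $\Ideal[c_{\mc E}]+\QM[c_{\mc I}]$ is Archimedean. Suppose that the weights $a_i$ and the coefficients of all $p_i$ and $c_j$ are algebraic numbers. Let $W$ be a minimal frame. Then for each large $t$,
\[
f_{\lme,k}(F_t(W))=f_{\max}\quad\mbox{for all large }k.
\]
\end{theorem}
\begin{proof}
We verify condition (ii) of Theorem~\ref{thm:lme}. For each column $w_l$, the set $p^{w_l}(\mc C)\subseteq\re$ is finite by Lemma~\ref{lem:finite}. By the Tarski--Seidenberg theorem \cite{BCR}, it is described by sign conditions on univariate polynomials with algebraic coefficients. Each point of such a finite set is a root of a nonzero polynomial in the description, so it is algebraic.

Let $x$ be a maximizer. Both $x$ and $x^*$ lie in $\mc C$, so the numbers $\xi_l=p^{w_l}(x)/p^{w_l}(x^*)$ are positive and algebraic. Write $a=W\theta$. The $\theta_l$ are algebraic and linearly independent over $\Q$, and
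\[
\sum_{l=1}^s\theta_l\log\xi_l=f(x)-f(x^*)=0.
\]
Among the numbers $\log\xi_l$, choose a basis $(\eta_j)$ of their $\Q$-span. Write $\log\xi_l=\sum_jr_{lj}\eta_j$ with $r_{lj}\in\Q$. By Theorem~\ref{thm:baker}, $\sum_l\theta_lr_{lj}=0$ for each $j$. The independence of the $\theta_l$ forces all $r_{lj}$ to vanish. Hence $w_l^Tv(x)=\log\xi_l=0$ for every $l$.
\end{proof}

Transcendence theory was applied to ties between likelihood maximizers by Alexandr \cite{Alex}. She uses the Gelfond--Schneider theorem to show that a boundary point of a particular logarithmic Voronoi cell is transcendental.

We add two remarks on computation. First, in the situation of Theorem~\ref{thm:lme}(iii), take $t>t_0$ in \eqref{eq:strict}. Then $g_F$ is positive on $K_1$ except at maximizers. If an optimizer $y$ is represented by a measure on $K_1$, for example under flat truncation, then Lemma~\ref{lem:test}(i) shows that the measure is supported on global maximizers. This can fail for the given factorization \cite[Example~4.3]{CNTZ}.

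Second, for algebraic weights a minimal frame is found by linear algebra in the number field that they generate. One can also avoid choosing a frame, by solving the convex problem
\[
\left\{\begin{array}{cl}
\max\limits_{z\in\re^m,\ y} & a^Tz\\
\st & \exp(\beta^Tz)\le\langle p^\beta,y\rangle\quad(\beta\in\N^m,\ \|\beta\|_1\le N),\\
 & y\in Y_k(\Phi,\Psi).
\end{array}\right.
\]
Its value is at least $f_{\max}$. If $\sum_jb_j\beta_j=a$ with $b_j>0$ and $\|\beta_j\|_1\le N$, then the constraints give $a^Tz\le\sum_jb_j\log\langle p^{\beta_j},y\rangle$. So this problem is tight for some $N$ and $k$ whenever the conditions of Theorem~\ref{thm:lme} hold.

\section{Examples and applications}\label{sec:app}

We first show that the hypotheses of Theorem~\ref{thm:algebraic} on LMEs and algebraicity are needed. We then turn to likelihood problems, where short products suffice.

\subsection{Explicit examples}

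\begin{example}\label{ex:degenerate}
Let $K=[0,1]$ and $a=(1,\vartheta)$ with $\vartheta>0$, and let
\[
p_1=1+\vartheta x+\tfrac12\vartheta(\vartheta+1)x^2,\qquad p_2=1-x.
\]
A direct calculation gives
\[
f'(x)=-\frac{\vartheta(\vartheta+1)(\vartheta+2)\,x^2}{2\,p_1(x)\,p_2(x)}.
\]
So $x^*=0$ is the only maximizer. Near it, $\Delta(x)=O(x^3)$ and $\|v(x)\|\ge x$. If $\vartheta$ is irrational, then $I$ is a minimal frame and \eqref{eq:growth} fails. Thus a factorization with $f_{\mom}(F)=f_{\max}$ exists if and only if $\vartheta$ is rational. In particular, there is none for the algebraic data given by $\vartheta=\sqrt2$. With LMEs, Theorem~\ref{thm:lme} gives finite convergence for every $\vartheta$.
\end{example}

\begin{example}\label{ex:tie}
Let $K=\{x\in\re:x^2-x=0\}$, and consider the two objectives
\begin{gather*}
(\log3)\log(1+x)+(\log2)\log(3-2x),\\
\log\big(1+(2^{\sqrt2}-1)x\big)+\sqrt2\,\log(2-x).
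\end{gather*}
The first has rational polynomials, and the second has algebraic weights. In both cases $s=2$, $f(0)=f(1)$ and $p(0)\ne p(1)$. By Theorem~\ref{thm:lme}, no factorization is tight, even with LMEs.

Now keep $p=(1+x,\,3-2x)$ and let $a$ vary. Up to constants, a factorization of degree at most $N$ has factors $p^{\beta_j}$ with $1\le\|\beta_j\|_1\le N$. The uniform measure on $K$ gives the value
\[
\frac{f(0)+f(1)}2+\sum_jb_j\log\cosh\frac{\beta_{j1}\log2-\beta_{j2}\log3}2
\ \ge\ \frac{f(0)+f(1)}2+c_N\|a\|_1,
\]
where $c_N>0$ depends only on $N$. This exceeds $f_{\max}$ for all $a$ near $(\log3,\log2)$, including rational $a$. The LMEs constructed in Section~\ref{sec:lme} give $K_1=K$ here. So the degree in Theorem~\ref{thm:algebraic} cannot be bounded in terms of $p$ and $K$ alone.
\end{example}

\subsection{Maximum likelihood estimation}
Assume now that $\mc E=\emptyset$, that $K$ has nonempty interior, and that one of the constraints is $R^2-\|x\|^2\ge0$. Linear equations can be eliminated beforehand, and the ball constraint may be redundant. Assume also that $p_1+\cdots+p_m=1$, so that $\mc M=p(K)$ is a statistical model. The weights form the empirical distribution, so $\mathbf 1^Ta=1$. Let $D=\max_i\deg(p_i)$.

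Let $d_0\ge2$. A positive point $a^\circ\in\mc M$ is \emph{regular of degree $d_0$} if there are polynomials $h_l$ in $m$ variables, of degree at most $d_0$, with the following properties. They vanish on $\mc M$, their gradients at $a^\circ$ are linearly independent, and all their common zeros near $a^\circ$ belong to $\mc M$. A positive point is regular of some degree if it is a nonsingular point of the Zariski closure of $\mc M$ and is interior to $\mc M$ within that closure. This covers all of $\mc M$ except a subset of smaller dimension. The parameter $x$ need not be identifiable.

With $\kappa=\min_ia_i$, define the symmetric matrix
\[
B\coloneqq(1+\kappa)\,aa^T-\kappa\operatorname{Diag}(a).
\]
Its entries are positive, and $B\mathbf 1=a$. Hence
\[
f=\frac12\sum_{i,j=1}^mB_{ij}\log(p_ip_j).
\]
We call this factorization $F_{\rm pair}$. The matrix $aa^T$ would correspond to drawing two factors independently. The correction by $\kappa$ makes repeated factors less likely, and this adds a positive definite term to $g_F$. With that term in hand, we follow the local stability argument of Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} for Euclidean nearest point problems.

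\begin{theorem}\label{thm:mle}
Let $a^\circ$ be regular of degree $d_0$, and let $2k\ge\max\{d_0D,\ \max_j\deg(c_j)\}$. The following hold for all $a$ in a neighborhood of $a^\circ$ in the probability simplex.
\begin{enumerate}
\item[(i)] We have $f_{\mom,k}(F_{\rm pair})=f_{\max}$. Every optimizer $y$ of this relaxation gives the maximum likelihood distribution, that is, $\langle p_i,y\rangle=p_i(x^*)$ for all $i$.
\item[(ii)] Suppose that $a^\circ$ is interior to the convex hull of $\mc M$, relative to the simplex. Then the given factorization $(a_i,p_i)$ has the value $\sum_ia_i\log a_i$ at every relaxation order. It is not tight unless $a\in\mc M$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $p^*=p(x^*)$, $z(x)=p(x)-p^*$ and $\nu_i=a_i/p_i^*-1$. Since $\mathbf 1^Tz=0$, we have $\sum_ia_iz_i/p_i^*=\nu^Tz$. Expanding $g=g_{F_{\rm pair}}$ gives
\begin{equation}\label{eq:pair}
2g=\kappa\sum_ia_i\frac{z_i^2}{(p_i^*)^2}-2\,\nu^Tz-(1+\kappa)(\nu^Tz)^2 .
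\end{equation}

By optimality, $\sum_ia_i\log(a_i/p_i^*)\le\sum_ia_i\log(a_i/a_i^\circ)$. So Pinsker's inequality gives $p^*\to a^\circ$ and $\nu\to0$ as $a\to a^\circ$. For $a$ near $a^\circ$, the model near $p^*$ is the manifold defined by the $h_l$. The vector $(a_i/p_i^*)_i$ is normal to it at $p^*$ by optimality, and $\mathbf 1$ is normal as well. Hence $\nu=\nabla h(p^*)$ for a linear combination $h$ of the $h_l$ with coefficients $O(\|\nu\|)$. Here and below, constants are uniform for $a$ near $a^\circ$.

The polynomial $h(p(x))$ vanishes on $K$, and therefore identically. Taylor's formula at $p^*$ gives the polynomial identity
\begin{equation}\label{eq:taylor}
\nu^Tz=-\sum_{i,j}A_{ij}\,z_iz_j,\qquad
A_{ij}(x)=\int_0^1(1-\zeta)\,\partial_i\partial_jh\big(p^*+\zeta z(x)\big)\,d\zeta .
\end{equation}
Each $A_{ij}$ has coefficients $O(\|\nu\|)$ and degree at most $(d_0-2)D\le2(k-D)$.

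Let $w$ be a monomial of degree at most $2(k-D)$. For some constant $C$, both $C+w$ and $C-w$ have representations of degree at most $2(k-D)$ in $\QM[R^2-\|x\|^2]$. To see this, write $w=w_1w_2$ with monomials of degree at most $k-D$. By induction on the degree, $R^{2\deg w_l}-w_l^2$ has such a representation, and $w_1^2+w_2^2\pm2w$ is a square.

Now let $y\in Y_k(c_{\mc E},c_{\mc I})$, and put $E=\langle\|z\|^2,y\rangle\ge0$. The identity
\[
(C\pm w)(z_i+z_j)^2+(C\mp w)(z_i-z_j)^2=2C(z_i^2+z_j^2)\pm4wz_iz_j
\]
shows that $|\langle wz_iz_j,y\rangle|\le CE$. By \eqref{eq:taylor}, $|\langle\nu^Tz,y\rangle|\le C'\|\nu\|E$ for a constant $C'$. Also $\langle(\nu^Tz)^2,y\rangle\le\|\nu\|^2E$, because $\|\nu\|^2\|z\|^2-(\nu^Tz)^2$ is a sum of squares. Since $p_i^*\le1$ and $\kappa\le a_i\le1$, the formula \eqref{eq:pair} yields
\[
2\langle g,y\rangle\ge\big(\kappa^2-2C'\|\nu\|-2\|\nu\|^2\big)E\ge\tfrac12\kappa^2E
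\]
for $a$ close enough to $a^\circ$. By Lemma~\ref{lem:test}(i), the objective at $y$ is at most $f_{\max}-\kappa^2E/4$. So the relaxation is tight, and every optimizer has $E=0$. Then \eqref{eq:CS} gives $\langle z_i,y\rangle=0$.

(ii) Every feasible $y$ satisfies $\sum_i\langle p_i,y\rangle=1$. By Gibbs' inequality, the objective is at most $\sum_ia_i\log a_i$, with equality only if $\langle p_i,y\rangle=a_i$ for all $i$. A measure on $K$ attains this bound when $a$ lies in the convex hull of $\mc M$. A single point attains it only when $a\in\mc M$.
\end{proof}

If $a$ is the empirical distribution of $N$ independent samples from $a^\circ$, then Hoeffding's inequality shows that the theorem applies with probability at least $1-2m\exp(-cN)$. The constant $c>0$ depends on $p$, $K$ and $a^\circ$. The size of the relaxation does not depend on $N$, whereas the polynomial reformulation has degree up to $ND$.

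The effect in (ii) is visible in \cite[Example~5.3]{CNTZ}. The bound $-491.8158$, reported there at all tested orders, agrees with $\sum_iN_i\log(N_i/435)$ for the counts $(182,60,17,176)$.

\section{Conclusion and Discussions}\label{sec:con}

For almost all weights, the gap in the convex relaxation of log-polynomial optimization can be removed by rewriting the objective. When it can be removed at all, rounding the weights inside their rational hull removes it. Combined with LMEs, this rounding gives finite convergence for all algebraic data under the Archimedean condition. For transcendental data, there are problems where every factorization leaves a gap.

Theorem~\ref{thm:algebraic} gives no explicit bound on the scale $t$ or the order $k$. By Example~\ref{ex:tie}, a bound on the degree must depend on the weights, and effective estimates for linear forms in logarithms may provide one. We have not tested the rounded factorizations numerically. It also remains open how many factors must be multiplied together near singular or boundary points of a statistical model.

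\end{document}
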